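# Hierarchical Clustering using a Single Batch of Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Eriksson showed that the clusters of size at least $n$ in a hierarchy on $N$ items can be recovered from about $3(N^2/n)\log N$ similarities sampled uniformly at random, and left other sampling schemes to future work. We determine how far any non-adaptive scheme, with any algorithm, can improve this. Suppose that the similarities inside each cluster exceed those leaving it, and that $\log^2N\ll n\ll N$. Then the number of similarities that is necessary and sufficient is
$$\frac{N^2}{n}\Big(\min\Big\{\log\frac Nn,\ \frac12\log\frac N{\log N}\Big\}+O(1)\Big).$$
Uniform sampling is therefore asymptotically optimal exactly when $n\le N^{1/2+o(1)}$. For larger clusters it is optimal to compare all items with a few random landmarks, and we find the limit of the best achievable success probability. We also determine the cost when each item may take part in only $\Delta$ measurements. Under the weaker, three-item form of the Tight Clustering condition, landmarks are optimal throughout the range.

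## 1 Introduction

When similarities are expensive, one would like to build a hierarchical clustering from a small part of the similarity matrix. The measurements must often be chosen before any of them is seen, as when network probes are scheduled in advance or comparisons are sent to many annotators at once. There may also be a limit on the number of measurements that involve any one item.

With adaptive measurements, $O(N\log N)$ similarities determine the whole tree [2]. Eriksson [1] studied the batch setting. He showed that single linkage finds all clusters of size at least $n$ when each pair is observed with probability $6\log N/n$. The only lower bound we know for this problem is a counting argument [2, Proposition 1]. It gives order $N^2/n$ and applies to uniform sampling alone. Lower bounds for arbitrary non-adaptive schemes are known when the smallest clusters must also be found: $\Omega(N^3)$ triplet queries for a hierarchy [3], and $\Omega(N^2)$ pair queries for a partition [4]. They say nothing about large clusters. Comparing all items with a small sample of landmarks is a familiar alternative to uniform sampling [5, 6], and [5] notes that $O(k\log k)$ random landmarks serve for $k$ balanced clusters.

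This leaves the following question: *among all ways of choosing one batch of similarities, which is cheapest, and what does it cost?*

We answer it with a lower bound for every randomized design and every algorithm, together with matching designs. For $n=N^\beta$ the optimum is $(\min\{\frac12,1-\beta\}+o(1))N^{2-\beta}\log N$. So for $\beta\le\frac12$ the bound of [1] can be improved by a factor of six and no more. For clusters of linear size, the logarithm in the $O(N\log N)$ bound of [1] can be removed, but only by measuring some items against a constant fraction of all the others.

The main step is an inequality for arbitrary graphs. It bounds from below the probability that a random vertex set contains an isolated vertex, given only the number of edges and the maximum degree. This relates our problem to the design of networks that stay connected under node failures (see [7] and its references).

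Section 2 sets up the problem, Section 3 gives the results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Hierarchical Clustering and Notation

Let $\mathbf X$ be a set of $N$ items. Two sets *cross* if they intersect and neither contains the other. A *hierarchy* is a family of subsets of $\mathbf X$, no two of which cross. The unknown hierarchy $\mathcal T$ consists of the leaf sets of the subtrees of a rooted binary tree on $\mathbf X$. Its members are *clusters*, and a cluster is *large* if it has at least $n$ items. Distinct items have a similarity $s_{xy}=s_{yx}>0$. Logarithms are natural, and
$$k=N/n .$$

**Definition 1.** An instance satisfies the **Tight Clustering (TC) condition** if $s_{xy}>s_{xz}$ whenever some cluster contains $x$ and $y$ but not $z$. It satisfies the **strong TC condition** if $s_{xy}>s_{x'z}$ whenever some cluster contains $x,y,x'$ but not $z$, where $x'$ may equal $x$ or $y$. It is **ultrametric** if $s_{xy}$ depends only on the smallest cluster containing $x$ and $y$, and strictly decreases from each cluster to its parent.

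Ultrametric instances satisfy strong TC, which implies TC. The formal definition in [1] is TC, but the analysis of single linkage there needs strong TC. For example, take clusters $\{1,2\}\subset\{1,2,3\}\subset\{1,2,3,4\}$ with
$$s_{12}>s_{13}>s_{14}>s_{23}>s_{24}>s_{34}.$$
TC holds, and the pairs $12,23,14$ connect every cluster. Yet single linkage on these pairs forms $\{1,2,4\}$. We therefore read the bounds of [1] as bounds under strong TC, and we treat both conditions.

**Definition 2.** A **batch procedure** with **budget** $M$ and **load** $\Delta$ draws a **sampling graph** $G$ on $\mathbf X$, independently of the instance, with at most $M$ edges and maximum degree at most $\Delta$. It observes the similarities on the edges of $G$ and outputs a hierarchy. It **succeeds** if the output contains every large cluster.

The procedure knows $N$ and $n$ and may use unlimited computation. Its *success probability* on a class of instances is the infimum over the class. Taking $\Delta=N$ removes the load constraint.

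*Single linkage* inserts the edges of $G$ in decreasing order of similarity and outputs every connected component that arises.

### 2.1 Canonical Subproblem

A vertex set $Z$ is a *connected dominating set* if it induces a connected subgraph and every other vertex has a neighbor in $Z$. The first assertion below is the observation behind [1, Proposition 1].

**Proposition 1.** *Under strong TC, single linkage outputs every cluster that induces a connected subgraph of $G$. Suppose that $G$ is a uniformly random relabeling of a fixed graph $H$, and that a uniformly random $n$-set fails to be a connected dominating set of $H$ with probability $f$. Then single linkage fails with probability at most $kf$.*

*Proof.* All edges inside a cluster are inserted before any edge leaving it, which gives the first assertion. The minimal large clusters are disjoint, so there are at most $k$ of them. Fix an $n$-subset of each. With probability at least $1-kf$, all these subsets are connected dominating sets of $G$. Every large cluster contains one of them and is then connected. ∎

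This suggests why $n=\sqrt N$ is special. Write the budget as $M=Nkm$, and aim for a failure probability of about $1/k$ per cluster.

If all items are compared with the same $km$ landmarks, a cluster of size $n$ misses them with probability about $e^{-m}$. This requires $m\approx\log k$.

In a regular graph each measurement serves both endpoints, so an item has $2km$ neighbors. It is isolated in its cluster with probability about $e^{-2m}$. But now the $n$ items can fail separately, which requires $m\approx\frac12\log N$.

We show that no mixture of degrees or pattern of shared neighborhoods improves on the better of these two leading terms.

## 3 Main Results

Let $M_\alpha(N,n,\Delta)$ be the least budget of a batch procedure with load $\Delta$ and success probability at least $1-\alpha$ under strong TC. Put
$$L=\min\Big\{\log\frac{kN}{\Delta},\ \frac12\log\frac N{\log N}\Big\}.$$

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there are constants $C$ and $K$ such that, whenever $K\log^2N\le n\le N/K$ and $2k\log N\le\Delta\le N$,*
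$$\Big|\frac{M_\alpha(N,n,\Delta)}{Nk}-L\Big|\le C\Big(1+\frac Lk\Big).\tag{1}$$
*Single linkage attains the upper bound. The lower bound holds even for ultrametric instances.*

For $\Delta=N$ we have $L\le\log k\le k$, so (1) gives the formula in the abstract. Unless stated otherwise, limits below are taken along an arbitrary sequence of parameters with
$$k\to\infty,\qquad n/\log^2N\to\infty,\qquad 2k\log N\le\Delta\le N,\tag{2}$$
and inequalities are asserted for all sufficiently late terms.

*Proof.* Propositions 2 and 3(a) give a constant $C=C(\alpha)$ such that (1) eventually holds along every sequence satisfying (2). If no $K$ worked, counterexamples for $K=2,3,\dots$ would form such a sequence. ∎

The upper bound uses two designs. One gives each group of about $\Delta/2$ items its own landmarks. The other is nearly regular but gives many items identical neighborhoods, which accounts for the factor $\log N$ in the second term of $L$.

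**Proposition 2.** *There is a design with load $\Delta$ and budget $Nk(L+O_\alpha(1))$ on which single linkage has success probability at least $1-\alpha$ under strong TC.*

**Proposition 3.** *Consider any batch procedure with budget $Nkm$ and load $\Delta$, run on ultrametric instances.*

*(a) There is an absolute constant $C_0$ such that, if $C>C_0$ is fixed and $m\le L-C(1+L/k)$, the success probability is at most $e^{-(C-C_0)/14}+o(1)$.*

*(b) If $n/\sqrt{N\log N}\to\infty$ and $m=\log k+c$ with $c$ fixed, the success probability is at most $\exp(-e^{-c})+o(1)$.*

These are proved in Sections 5.3 and 5.4. Where landmarks are optimal, we can also identify the constant term of the budget.

**Theorem 3.2.** *Fix $c\in\mathbb R$, and let $\Delta=N$ and $M=Nk(\log k+c)$. The optimal success probability of a batch procedure converges to*
$$\exp(-e^{-c})$$
*in each of the following cases:*

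*(i) under TC;*

*(ii) under strong TC, or for ultrametric instances, provided $n/\sqrt{N\log N}\to\infty$.*

*Random landmarks attain this limit in polynomial time.*

*Proof.* Proposition 4 below attains the limit on all three classes. Proposition 5 gives the converse in case (i), and Proposition 3(b) gives it in case (ii). ∎

Single linkage is not valid under TC, so Proposition 4 uses a different algorithm. It is a sampled version of Apresjan's clusters (see [8]).

**Proposition 4.** *Choose $\ell=\lfloor k(\log k+c)\rfloor$ landmarks uniformly at random, and observe every pair that contains a landmark. A polynomial-time algorithm then has success probability at least $\exp(-e^{-c})-o(1)$ under TC.*

*Proof.* Call a set $A$ *closed* if $s_{xy}>s_{xz}$ for all observed pairs $xy,xz$ with $x,y\in A$ and $z\notin A$. Every cluster is closed. Output all closed sets that contain a landmark. Each consists of a landmark and an initial segment of its similarity ranking, so there are at most $N\ell$ candidates to test.

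Suppose that two output sets $A,B$ cross. If $A\cap B$ contains a landmark $x$, take any $y\in A\setminus B$ and $z\in B\setminus A$. Otherwise there are landmarks $y\in A\setminus B$ and $z\in B\setminus A$, and we take any $x\in A\cap B$. In both cases $xy$ and $xz$ are observed, and $s_{xy}>s_{xz}>s_{xy}$, a contradiction. So the output is a hierarchy.

Fix an $n$-subset of each minimal large cluster, and extend these to $\lfloor k\rfloor$ disjoint $n$-sets. Let $W$ count those that contain no landmark. The algorithm succeeds if $W=0$. For fixed $r$, the $r$th factorial moment of $W$ is
$$(1+o(1))\,k^r\prod_{i=0}^{\ell-1}\Big(1-\frac{rn}{N-i}\Big)=k^re^{-r\ell/k+o(1)}\to e^{-rc},$$
because $\ell/k^2\to0$ and $\ell^2/(kN)\to0$. Hence $W$ converges in law to a Poisson variable with mean $e^{-c}$. ∎

**Proposition 5.** *For fixed $c$, every batch procedure with budget $Nk(\log k+c)$ has success probability at most $\exp(-e^{-c})+o(1)$ under TC.*

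The proof is in Section 5.5.

### 3.1 Budget Required for Given Cluster Sizes

We first place uniform sampling among all designs.

**Theorem 3.3.** *Assume strong TC, and observe each pair independently with probability $p$. If $p=(\log N+2\log\log N)/n$, single linkage has success probability $1-o(1)$. If $p\le(1-\varepsilon)\log N/n$ for a fixed $\varepsilon>0$, every algorithm has success probability $o(1)$. Consequently, uniform sampling attains the budget $(1+o(1))M_\alpha(N,n,\Delta)$ if and only if*
$$n\Delta\le N^{3/2+o(1)}.$$

The proof is in Section 5.6. For $n=\lceil N^\beta\rceil$ with $0<\beta<1$ and no load constraint, the results compare as follows.

| Setting | Leading coefficient of $N^{2-\beta}\log N$ |
|---|---|
| Upper bound of [1] | $3$ |
| Uniform sampling, best algorithm, strong TC | $1/2$ |
| Best design and algorithm, strong TC | $\min\{1/2,\,1-\beta\}$ |
| Best design and algorithm, TC | $1-\beta$ |

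Theorem 3.1 also covers $n=\delta N$ with $\delta$ small and fixed, as $N\to\infty$. Without a load constraint, the optimal budget is $(N/\delta)(\log(1/\delta)+O_\alpha(1))$. With load $\Delta=N^a$, where $0<a<1$, it is
$$(1+O_\alpha(\delta)+o(1))\,\min\{1-a,\tfrac12\}\,\frac{N\log N}{\delta}.$$
So the order $N\log N$ in [1] is optimal under any such load constraint.

For a numerical comparison, take the example $N=1000$, $n=100$, $\alpha=0.05$ from [1], which uses about $41\%$ of all pairs. Since $10\cdot0.9^{51}<0.05$, it suffices to take $51$ landmarks. They require $49{,}674$ similarities, which is under $10\%$ of all pairs.

## 4 Conclusions

Without a load constraint, the cost of recovering the large clusters from one batch under strong TC is now determined up to an additive $O(N^2/n)$. The best design changes near $n=\sqrt N$. Below that size, no design improves the leading constant of uniform sampling. Above it, no design improves the limiting success probability of random landmarks. We have not determined the additive constant below the transition, the sharp cost for $n=O(\log^2N)$, or the effect of a load constraint under the weaker TC condition.

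## 5 Appendix

We write $e(\cdot)$ for a number of edges, $d_v$ for the degree of $v$, and $c_{uv}$ for the number of common neighbors of $u$ and $v$.

### 5.1 Lemma 1

**Lemma 1.** *Let $H$ have $h$ vertices and maximum degree at most $\Delta$. Let $1\le t\le b$ be integers, let $\lambda,\mu,r>0$ and $\eta\in(0,1]$, and put $D=\mu/\lambda$. Suppose that*
$$b+4D<h,\qquad \lambda\ge\frac b{h-b-2D},\qquad \lambda\,e(H)\le(\mu-r)h.$$
*Choose a uniformly random $b$-set $B$ of vertices and a uniformly random $t$-subset $P\subseteq B$. Then some vertex of $P$ has no neighbor in $B$ with probability at least $r/(\gamma R)$, where*
$$\gamma=\frac{h-1}{h-1-4D},\qquad R=\mu+\frac\Delta h\,e^{\mu-1+\eta}+\Big(\frac1t+\frac{8D}{\eta h}\Big)e^{2\mu}.$$

*Proof.* We divide the cost of each edge between its endpoints, and then apply a weighted second moment bound to the vertices that pay little.

**Step 1: charges.** Call $v$ *heavy* if $d_v\ge2D$, and *light* otherwise. An edge between light vertices charges $\frac12$ to each. Each edge at a heavy vertex $w$ charges $D/d_w\le\frac12$ to $w$, and charges the remainder to the other endpoint if that endpoint is light. No edge charges more than $1$ in total.

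Let $y_v$ be $\lambda$ times the total charge of $v$. Then $y_v=\mu$ for heavy $v$. For light $v$,
$$y_v=\lambda\sum_{w\sim v}\phi(d_w),\qquad \phi(d)=\max\{\tfrac12,\,1-D/d\}.$$
Every vertex of $U=\{v:y_v<\mu\}$ is light and satisfies $\lambda d_v\le2y_v$. Moreover,
$$\sum_{v\in U}(\mu-y_v)\ge\mu h-\lambda e(H)\ge rh.\tag{3}$$

**Step 2: second moment.** For $v\in U$, let $E_v$ be the event that $v\in P$ and $v$ has no neighbor in $B$. Then
$$\Pr(E_v)=\frac th\,q(d_v),\qquad q(d)=\prod_{i=0}^{d-1}\pi_i,\qquad \pi_i=\frac{h-b-i}{h-1-i}.$$
The $\pi_i$ are positive and nonincreasing for $i<4D$. For $i<2D$ we have $1/\pi_i=1+\frac{b-1}{h-b-i}\le e^\lambda$. For $u,v\in U$ define
$$A_{uv}=\frac{\Pr(E_u\cap E_v)}{\Pr(E_u)\Pr(E_v)},\qquad R_v=\sum_{u\in U}A_{uv},\qquad Y=\sum_{v\in U}\frac{\mathbf 1_{E_v}}{R_v\Pr(E_v)}.$$
Since $A$ is symmetric,
$$\mathbb EY^2=\sum_{u,v}\frac{A_{uv}}{R_uR_v}\le\sum_{u,v}\frac{A_{uv}}2\Big(\frac1{R_u^2}+\frac1{R_v^2}\Big)=\sum_v\frac1{R_v}=\mathbb EY.$$
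Cauchy–Schwarz now gives a variant of de Caen's bound for a union [9]:
$$\Pr\Big(\bigcup_{v\in U}E_v\Big)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\sum_{v\in U}\frac1{R_v}.\tag{4}$$

We have $A_{vv}\le(h/t)e^{\lambda d_v}$, and $A_{uv}=0$ for adjacent $u,v$. For distinct nonadjacent $u,v$, put $d=d_u+d_v-c_{uv}<4D$. Then
$$\Pr(E_u\cap E_v)=\frac{t(t-1)}{h(h-1)}\cdot\frac{h-1}{h-1-d}\,q(d)\le\gamma\Big(\frac th\Big)^2q(d).$$
Monotonicity of the $\pi_i$ gives $q(d)/q(d_u)\le q(d_v)/q(c_{uv})$. Hence $A_{uv}\le\gamma/q(c_{uv})\le\gamma e^{\lambda c_{uv}}$, and
$$R_v\le\frac ht\,e^{2y_v}+\gamma\sum_{u\ne v}e^{\lambda c_{uv}}.\tag{5}$$

**Step 3: common neighbors.** Fix $v\in U$ and write $y=y_v$. List its neighbors $w_1,\dots,w_{d_v}$ in nonincreasing order of degree. The increments $e^{\lambda i}-e^{\lambda(i-1)}$ increase with $i$, so
$$e^{\lambda c_{uv}}\le1+\sum_{i:\,w_i\sim u}\big(e^{\lambda i}-e^{\lambda(i-1)}\big).$$
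For $0<\tau\le\lambda d_v$, let $\psi(\tau)$ be the degree of $w_{\lceil\tau/\lambda\rceil}$. Summing over $u$ gives
$$\sum_{u\ne v}e^{\lambda c_{uv}}\le h+\int_0^{\lambda d_v}\psi(\tau)e^\tau\,d\tau.$$
Since $\psi\le\Delta$, the range $\tau\le y+\eta$ contributes at most $\Delta e^{y+\eta}$ to the integral.

For the remaining range, note that each of the first $\lceil\tau/\lambda\rceil$ neighbors has degree at least $\psi(\tau)$. Therefore $y\ge\tau(1-D/\psi(\tau))$. For $y<\tau\le\lambda d_v\le2y$, this gives
$$\psi(\tau)\le\frac{D\tau}{\tau-y}\le\frac{2Dy}{\tau-y}.$$
Substitute $z=\tau-y$, and use $e^z\le(2/\eta)(e^z-1)$ for $z\ge\eta$. The range $\tau>y+\eta$ then contributes at most
$$\frac{4De^y}{\eta}\,y\int_0^y\frac{e^z-1}z\,dz=\frac{4De^y}{\eta}\sum_{j\ge1}\frac{y^{j+1}}{j\cdot j!}\le\frac{8D}{\eta}\,e^{2y}.$$
With (5), we obtain
$$R_v\le\gamma\Big[h+\Delta e^{y_v+\eta}+\Big(\frac ht+\frac{8D}\eta\Big)e^{2y_v}\Big].\tag{6}$$

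**Step 4: summation.** Put $x=\mu-y_v\in(0,\mu]$. Multiply (6) by $x$, and use $x\le\mu$, $xe^{-x}\le e^{-1}$ and $xe^{-2x}\le1$ on the three terms. This gives $xR_v\le\gamma hR$, that is,
$$\frac1{R_v}\ge\frac{\mu-y_v}{\gamma hR}.$$
The lemma follows from (3) and (4). ∎

### 5.2 Lemma 2

Both hard distributions start from the same layout. Fix $\theta\in(0,1)$ and an integer $b=(1+o(1))n$. Put the items in uniformly random order, and cut off
$$\nu=\lfloor(1-\theta)N/b\rfloor=(1-\theta+o(1))k$$
consecutive *blocks* $B_1,\dots,B_\nu$ of length $b$. Let $V_j=\mathbf X\setminus(B_1\cup\dots\cup B_{j-1})$ and $h_j=|V_j|\ge\theta N$.

Each block is a cluster. The blocks and the leftover items are joined by a fixed binary tree with fixed ultrametric similarities in $(0,1)$. Similarities inside blocks will exceed $1$.

The success probability of a procedure is at most its average over such a random instance. To bound this average we condition on the procedure's own randomness, so $G$ and the algorithm are deterministic.

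**Lemma 2.** *Let $G$ have at most $Nkm$ edges and maximum degree at most $\Delta$, where $m\le\log(kN/\Delta)+O(1)$. Put $\xi=(kN/\Delta)^{-1/4}=o(1)$, and call $V_j$ sparse if*
$$e(G[V_j])\le(m+\xi)h_j^2/n.$$
*Let $F_j\in[0,1]$ be determined by the first $j$ ordered blocks, and let $f\in[0,1]$. Suppose that, given the first $j-1$ ordered blocks, $F_j$ has mean at most $1-f$ whenever $V_j$ is sparse. Then*
$$\mathbb E\prod_{j\le\nu}F_j\le e^{-\nu f}+o(1).$$

*Proof.* The densities $\rho_j=e(G[V_j])/\binom{h_j}2$ form a martingale with $\rho_1\le2km/(N-1)$. For two disjoint edges, the events of lying inside $V_\nu$ are nonpositively correlated. Hence
$$\operatorname{Var}e(G[V_\nu])\le\sum_vd_v^2\le2\Delta Nkm.$$
Doob's maximal inequality gives
$$\Pr\Big(\max_j\rho_j>\rho_1+\frac{2k\xi}{N-1}\Big)=O_\theta\Big(\frac{m\Delta}{kN\xi^2}\Big)=O_\theta\Big(\frac m{\sqrt{kN/\Delta}}\Big)=o(1).$$
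Outside this event every $V_j$ is sparse, because $(h_j-1)/(N-1)\le h_j/N$. Successive conditioning shows that $\prod_jF_j\mathbf 1\{V_j\text{ sparse}\}$ has mean at most $(1-f)^\nu$. ∎

### 5.3 Proof of Proposition 2

We construct a graph $H$ and apply Proposition 1. A random $n$-set misses a given set of $d$ items with probability at most $(1-d/N)^n\le e^{-d/k}$.

#### 5.3.1 First Term

Suppose that $L=\log(kN/\Delta)$, so that $\Delta\ge k\sqrt{N\log N}$. Split the items as evenly as possible into $g=\lceil2N/\Delta\rceil\le3N/\Delta$ groups. In each group mark $\ell=\lceil k\log(kg/\alpha)\rceil$ landmarks. This is possible because $\ell=O(k\log N)=o(\Delta)$. Join each landmark to the rest of its group and to all landmarks of the next group, if there is one.

The maximum degree is at most $\Delta/2+2\ell\le\Delta$. The number of edges is at most
$$N\ell+g\ell^2\le Nk\big(L+\log(3/\alpha)+o(1)\big).$$
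Any set containing a landmark from every group is a connected dominating set. So single linkage fails with probability at most $kg\,e^{-\ell/k}\le\alpha$.

#### 5.3.2 Second Term

Suppose that $L=\frac12\log(N/\log N)$. With probability tending to one, a random cubic graph is 3-connected [11] and has edge expansion at least a positive absolute constant [12]. So there is an absolute $\varepsilon_0>0$ such that, for every large even $g$, some cubic graph $\Gamma$ on $g$ vertices satisfies
$$|\partial U|\ge\max\{3,\varepsilon_0|U|\}\qquad\text{whenever }1\le|U|\le g/2.$$
Here $\partial U$ is the set of neighbors of $U$ outside $U$.

Let $c>0$ be a constant to be chosen. Put $w=\lceil k(2L+c)/3\rceil$ and $g=2\lfloor N/(2w)\rfloor$. Then $g\to\infty$ and $g\le4n/\log N$. Split the items as evenly as possible into classes indexed by the vertices of $\Gamma$. Join two items when their classes are adjacent.

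Each class has at least $w$ items and at most $w+O(1+w^2/N)=w+o(k)$ items. So all degrees are at most $k(2L+c+o(1))\le\Delta$, and there are at most $Nk(L+c/2+o(1))$ edges.

Let $Z$ be a random $n$-set, and call a class *occupied* if it meets $Z$. Call a connected vertex set $U$ of $\Gamma$ *bad* if $1\le|U|\le g/2$ and no class in $\partial U$ is occupied.

Suppose that no set is bad. Taking singletons shows that every class has an occupied neighbor. The occupied classes also induce a connected subgraph of $\Gamma$, since otherwise its smallest component would be bad. So $Z$ is a connected dominating set.

A connected set of $a$ vertices is traced by a walk of length $2(a-1)$, so there are at most $g9^a$ such sets. Put $q=e^{-w/k}=o(1)$. A bad set exists with probability at most
$$g\sum_{a\ge1}9^aq^{\max\{3,\varepsilon_0a\}}\le C_1gq^3,$$
where $C_1$ is absolute. To see this, use the exponent $3$ for $a\le6/\varepsilon_0$, and use $\varepsilon_0a\ge3+\varepsilon_0a/2$ for larger $a$. Single linkage therefore fails with probability at most
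$$kC_1gq^3\le C_1k\cdot\frac{4n}{\log N}\cdot\frac{\log N}N\,e^{-c}=4C_1e^{-c}.$$
Choose $c$ so that this is at most $\alpha$. ∎

### 5.4 Proof of Proposition 3

#### 5.4.1 The Instance

Use the layout of Section 5.2 with $b=n+J-1+t$, where $J=\lceil\log N\rceil$ and $t=o(n)$ is chosen below. Assign heights within each block as follows.

- The first $n$ items form the *core* and have heights $1/n,2/n,\dots,1$.
- The next $J-1$ items are *markers* with heights $2,\dots,J$.
- The last $t$ items are *probes*. The $i$th has height $\sigma+i/(t+1)$, where its *slot* $\sigma$ is uniform on $\{1,\dots,J\}$. All slots are independent.

Two items in a block have similarity $J+2$ minus the larger of their heights. The non-singleton clusters in the block are its initial segments in order of height. This instance is ultrametric.

Call a probe *isolated* if it has no neighbor in its block. Condition on a layout with an isolated probe $x$, and on all slots except that of $x$. The observations do not depend on the slot of $x$.

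Consider two slots $\sigma<\sigma'$ for $x$, and let $z$ be the marker of height $\sigma+1$ in its block. With slot $\sigma$, some cluster contains the core and $x$ but not $z$. With slot $\sigma'$, some cluster contains the core and $z$ but not $x$. These two sets are large and they cross. So the output is correct for at most one slot, and
$$\Pr(\text{success})\le\Pr(\text{no probe is isolated})+1/J.\tag{7}$$

#### 5.4.2 The Probability of Isolation

Let $\mu$ satisfy $\max\{m,1\}\le\mu\le\log(kN/\Delta)+O(1)$, so that $\mu=O(\log N)$. When $V_j$ is sparse, apply Lemma 1 to $H=G[V_j]$ with
$$h=h_j,\qquad\lambda=\frac b{h-b-2\mu h/n}.$$
Here $D=\mu/\lambda\le\mu h/n=o(h)$ and $b=o(h)$. So the first two hypotheses hold, and $\gamma=1+o(1)$. Sparsity gives $\lambda e(H)/h\le m'$, where
$$m'=\frac{(m+\xi)\,b/n}{1-b/(\theta N)-2\mu/n}=m+O_\theta\Big(\frac{\mu t}n+\frac\mu k\Big)+o(1).\tag{8}$$
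The last step uses $\mu(J+\mu)/n\to0$. If $\mu>m'$, we may take $r=\mu-m'$. The degrees of $H$ are at most $\min\{h,\Delta\}$, so the quantity $R$ in Lemma 1 is at most
$$R^*=\mu+\min\Big\{1,\frac\Delta{\theta N}\Big\}e^{\mu-1+\eta}+\Big(\frac1t+\frac{8\mu}{\eta n}\Big)e^{2\mu}.$$
Apply Lemma 2 with $F_j$ the indicator that $B_j$ has no isolated probe. Together with (7), this gives
$$\Pr(\text{success})\le\exp\Big(-(1-\theta-o(1))\frac{k(\mu-m')}{R^*}\Big)+o(1).\tag{9}$$

#### 5.4.3 Choice of Parameters

For (a), take $\theta=\frac12$, $\eta=1$, $\mu=L$ and $t=\lceil n/\log N\rceil$. Then $\mu t/n\le1$, so (8) gives $m'\le m+C_0(1+L/k)$ for an absolute constant $C_0$. Hence $\mu-m'\ge(C-C_0)(1+L/k)$. By the definition of $L$,
$$R^*\le L+\frac{2\Delta}Ne^L+\frac{5\log N}ne^{2L}\le L+7k\le7k(1+L/k).$$
Substituting in (9) proves (a).

For (b), we may assume $\Delta=N$. Take $\mu=m+1$ and $t=\lceil\sqrt{N/\log N}\rceil$. The assumption on $n$ makes $\mu t/n$, $k/t$ and $k\mu/n$ tend to zero, and also $\mu/k\to0$. Hence $\mu-m'=1-o(1)$ and $R^*=(e^{c+\eta}+o(1))k$. The right side of (9) tends to $\exp(-(1-\theta)e^{-c-\eta})$. Letting $\theta$ and $\eta$ tend to zero proves (b). ∎

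### 5.5 Proof of Proposition 5

#### 5.5.1 The Instance

Put $m=\log k+c$, $\Delta=N$, $t=\lceil\log N\rceil$ and $Q=N^3$. Use the layout of Section 5.2 with $b=n+2t$. In each block, the first $n$ items have levels $1,\dots,n$. The rest form $t$ consecutive *couples*, and both items of the $i$th couple have level $n+i$. Order the block by level, using an independent fair coin to order each couple. The non-singleton clusters in the block are the initial segments of this order.

For each couple $\pi$ and each item $x$ of lower level in its block, draw $U_{x,\pi}$ independently and uniformly from $\{1,\dots,Q\}$. For $x$ before $y$ in a block, set
$$s_{xy}=(Q+2)\big(b+1-\operatorname{level}(y)\big)+\omega_{xy}.$$
If $y$ belongs to a couple $\pi$ that does not contain $x$, let
$$\omega_{xy}=U_{x,\pi}+\mathbf 1\{y\text{ is first in }\pi\}.$$
Otherwise let $\omega_{xy}=0$.

To verify TC, take $x,y,z$ in this order within a block. We need $s_{xy}>\max\{s_{xz},s_{yz}\}$. If $y$ has lower level than $z$, this holds because $0\le\omega\le Q+1$. Otherwise $\{y,z\}$ is a couple $\pi$, and $\omega_{xy},\omega_{xz},\omega_{yz}$ equal $U_{x,\pi}+1$, $U_{x,\pi}$ and $0$ respectively. Triples not contained in one block satisfy TC by the construction of the layout.

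Call a couple *hidden* if its items have no common neighbor in their block. Let $W_j$ count the hidden couples in $B_j$, and put $W=\sum_jW_j$.

Condition on the layout. If $\pi$ is hidden, each $U_{x,\pi}$ occurs in at most one observed similarity. Deleting the indicator term from all such similarities changes the joint law of the coins and the observations by at most $N^2/Q$ in total variation. After the deletion, the coins of the hidden couples are independent of the observations and of the other coins. The two orders of a couple produce crossing large clusters, so any output is correct for at most one outcome of the coins. Therefore
$$\Pr(\text{success})\le\mathbb E\,2^{-W}+1/N.\tag{10}$$

#### 5.5.2 The Probability of a Hidden Couple

Condition on the first $j-1$ blocks, and suppose that $V_j$ is sparse. Let $G[V_j]$ have $h$ vertices and $E$ edges. De Caen [10] proved that every such graph satisfies
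$$\sum_vd_v^2\le E\Big(\frac{2E}{h-1}+h-2\Big).$$
So the mean number of common neighbors of two random distinct vertices is
$$\bar c=\frac{\sum_vd_v(d_v-1)}{h(h-1)}\le\frac Eh\Big(1+\frac{2E}{(h-1)^2}\Big)\le(m+o(1))\frac hn,$$
where we used $m^2/n\to0$.

Any given couple of $B_j$ is a uniformly random pair $\{u,v\}\subset V_j$. Given this pair, the other $b-2$ items of the block avoid its common neighbors with probability at least $(1-c_{uv}/(h-b))_+^b$. This expression is convex in $c_{uv}$. By Jensen's inequality, the couple is hidden with probability at least
$$\Big(1-\frac{\bar c}{h-b}\Big)_+^b\ge e^{-m-o(1)}=(1-o(1))\frac{e^{-c}}k,$$
because $m/k$, $mt/n$ and $m^2/n$ all tend to zero.

Since $0\le W_j\le t$, convexity gives $2^{-W_j}\le1-(1-2^{-t})W_j/t$. So $F_j=2^{-W_j}$ satisfies the hypothesis of Lemma 2 with $f=(1-o(1))e^{-c}/k$. By (10), the success probability is at most $\exp(-(1-\theta)e^{-c})+o(1)$. Letting $\theta$ tend to zero completes the proof. ∎

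### 5.6 Proof of Theorem 3.3

Let $p=(\log N+2\log\log N)/n$, so that $Ne^{-pn}=1/\log^2N$. By Proposition 1, it suffices to show that every large cluster is connected in $G$.

A minimal large cluster of size $a$ is disconnected with probability at most
$$\sum_{1\le i\le a/2}\binom ai e^{-pi(a-i)}\le\sum_{1\le i\le a/2}\Big(ea\,e^{-pa}\,\frac{e^{pi}}i\Big)^i.$$
The term $i=1$ is $O(ae^{-pa})$. Since $e^{pi}/i$ is convex in $i$, every base is at most $x=\max\{e^2ae^{-pa},\,2e^{1-pa/2}\}=o(1)$. The remaining terms thus sum to $O(x^2)=O(ae^{-pa})$. The minimal large clusters are disjoint, so their failure probabilities sum to $O(Ne^{-pn})=o(1)$.

In any other large cluster, the larger child is itself large (ties are broken arbitrarily). By induction, it suffices that each item of the smaller child has a neighbor in the larger child. An item lies in the smaller child of at most $\log_2N$ clusters. So this requirement fails somewhere with probability at most $N(\log_2N)e^{-pn}=o(1)$. This proves the first assertion. By Chernoff bounds, with probability $1-o(1)$ this sample has at most $(\frac12+o(1))Nk\log N$ edges and maximum degree at most $2k\log N$.

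Now let $p\le(1-\varepsilon)\log N/n$. With probability $1-o(1)$, the sample has at most $(1-\varepsilon/2)\cdot\frac12Nk\log N$ edges and maximum degree at most $2k\log N$. Discarding it otherwise gives a batch procedure with load $2k\log N$. For this load, $L=(\frac12-o(1))\log N$. Proposition 3(a) then applies with every fixed $C$, so the success probability tends to zero.

Uniform sampling therefore costs $(\frac12+o(1))Nk\log N$, while $M_\alpha=(1+o(1))NkL$ by Theorem 3.1. These agree asymptotically exactly when $\log(N^2/(n\Delta))\ge(\frac12-o(1))\log N$. ∎
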